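# THE ORACLE COMPLEXITY OF MEAN-FIELD Q-LEARNING FOR HETEROGENEOUS SYSTEMS WITH COMMON NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many simulator calls are needed to learn the Q-function of a heterogeneous mean-field control problem with common noise. A recent finite-net theorem gives asymptotic convergence, up to a policy-restriction error and a discretisation error whose exponent vanishes as the restriction is lifted. We remove the first error, obtain the optimal order for the second, and prove a finite-sample bound. The resulting cost is exponential in a power of $1/\varepsilon$, and a lower bound for all learners matches its logarithm up to constants. We then show that the exponential cost can be avoided when agents interact through a known graphon, even if rewards and dynamics are unknown and the common noise is unobserved. A noise with $M\ge2$ values can be handled with $\varepsilon^{-O(\log M)}$ calls, and a finite-dimensional Lipschitz noise with $\exp(O(\log^2(1/\varepsilon)))$ calls. Both exponents have the optimal order. The learned policies transfer to finite populations.

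## 1 INTRODUCTION

Consider a team of $N$ agents sharing one discounted reward. Agent $i$ has a permanent label $u_i\in I=[0,1]$, such as a position, and a state $X_t^i\in\mathcal X$. All agents are exposed to the same random shocks. For large $N$, the team is described by

$$\mu_t^N=\frac1N\sum_{i=1}^N\delta_{(u_i,X_t^i)},$$

and learning takes place in a Markov decision process (MDP) on probability laws.

Anonymous (2026), cited below as [S], analyses tabular Q-learning for this MDP. Its main result, Theorem 9, restricts actions to $L$-Lipschitz kernels. For nets of radius $r$ and large $L$, it gives almost-sure convergence with limiting error at most

$$C_Lr^{\alpha_L}+\beta g_L,\qquad \alpha_L=\frac{\log(1/\beta)}{\log\big((1+2L_F)(1+L)\big)}.$$

Here $\beta$ is the discount factor and $L_F$ is the Lipschitz constant of the dynamics. As $L\to\infty$, the restriction error $g_L$ tends to zero at an unspecified rate, but $\alpha_L$ also tends to zero. The number of samples is not bounded.

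**Contributions.** Under the regularity assumption of [S], we prove a finite-sample guarantee that is uniform over all Borel kernels and has no restriction error (Theorem 6). Its cost is optimal on the logarithmic scale, for every discount factor (Theorem 8). Our main result shows that graphon interactions allow the whole table to be learned from far fewer calls than it has entries. The cost is then governed by the complexity of the common noise (Theorems 10–11).

Let $n^\star(\varepsilon)$ be the minimax number of calls, and $D$ the total dimension of label, state and action. We obtain the following orders.

| Model class | Order of $\log n^\star(\varepsilon)$ |
|---|---|
| General, $2\beta L_F<1$ | $\varepsilon^{-D}$ |
| General, $2\beta L_F=1$ | $(\varepsilon^{-1}\log(1/\varepsilon))^{D}$ |
| General, $2\beta L_F>1$ | $\varepsilon^{-D\log(2L_F)/\log(1/\beta)}$ |
| Known graphon, $M$ noise values, $2\le M\le\exp(\varepsilon^{-1/12})$ | $\log M\,\log(1/\varepsilon)$ |
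| Known graphon, finite-dimensional Lipschitz noise | $\log^2(1/\varepsilon)$ |

In the last two rows, the upper bound holds for every Lipschitz interaction kernel, and one fixed kernel attains it. We also give a rate for $g_L$ (Proposition 5) and a finite-population bound without the factor $1+L$ of [S] (Corollary 12).

**Related literature.** The label–state formulation is due to Lacker and Soret (2023). Mekkaoui and Pham (2026) develop its control theory with common noise. The Hölder exponent in Theorem 4 is the one found by Motte and Pham (2022) for exchangeable agents.

For finite state and action spaces, mean-field Q-learning is analysed by Gu et al. (2021) and Carmona et al. (2023). Laurière et al. (2026) give finite-time bounds for a robust version with finite spaces and $2\beta L_F<1$. Huang et al. (2024, Theorem F.9) prove an exponential lower bound for tabular mean-field control, which is the closest precedent for Theorem 8. Without common noise, Huang et al. (2023) obtain bounds polynomial in an eluder-type dimension, and Hu et al. (2023) and Anand et al. (2026) treat cooperative graphon models. Theorem 11 shows that even a scalar unobserved common noise can rule out polynomial bounds.

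Identification of sparse distributions from logarithmically many coordinates, and parity as the obstruction, come from population recovery and mixture learning (Wigderson and Yehudayoff, 2016; Chen and Moitra, 2019). We need a version for clustered distributions, together with a way to observe their marginals through a mean-field oracle. Other borrowed tools are credited where they are used.

## 2 PROBLEM FORMULATION

Let $(\mathcal X,d)$ and $(A,d_A)$ be compact metric spaces. Equip $Z=I\times\mathcal X\times A$ with the sum metric $\rho$, and write $z=(u,x,a)$. The symbol $\mathcal W$ denotes the 1-Wasserstein distance. Fix $\beta\in(0,1)$ and a label law $\lambda\in\mathcal P(I)$. Constants $c,C>0$ depend only on fixed problem data.

### 2.1 FINITE-POPULATION MARL

Let $Z_t^i=(u_i,X_t^i,a_t^i)$, with empirical law $\nu_t^N$. The states follow

$$X_{t+1}^i=F_N(Z_t^i,\nu_t^N,\xi_{t+1}^i,\xi_{t+1}^0).$$

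The idiosyncratic noises $\xi_t^i$ and common noises $\xi_t^0$ form independent i.i.d. families in standard Borel spaces $E$ and $E^0$. The team reward is $N^{-1}\sum_if_N(Z_t^i,\nu_t^N)$. Let $V_N$ be the supremum of the expected discounted reward over adapted randomised controls.

### 2.2 RELAXED MEAN-FIELD CONTROL

The limiting model has Borel coefficients $f,F$ satisfying Assumption 2 of [S].

**Assumption 1.** There are $R,L_f,L_F>0$ such that $|f|\le R$ and, for all $z,z'\in Z$, $\nu,\nu'\in\mathcal P(Z)$ and $e^0\in E^0$,

$$|f(z,\nu)-f(z',\nu')|\le L_f\big(\rho(z,z')+\mathcal W(\nu,\nu')\big),$$
$$\mathbb E\,d\big(F(z,\nu,\xi,e^0),F(z',\nu',\xi,e^0)\big)\le L_F\big(\rho(z,z')+\mathcal W(\nu,\nu')\big).$$

Let $\mathcal S\subset\mathcal P(I\times\mathcal X)$ and $\mathcal N\subset\mathcal P(Z)$ consist of the laws with label marginal $\lambda$. The actions at $\mu$ form the set $\mathcal C(\mu)$ of laws on $Z$ with label–state marginal $\mu$. These are exactly the laws obtained from $\mu$ by Borel action kernels.

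Put $\bar f(\nu)=\int f(z,\nu)\,\nu(dz)$. Let $\bar F(\nu,e^0)$ be the law of $(u,F(z,\nu,\xi,e^0))$ when $z\sim\nu$ is independent of $\xi$. A policy is a Borel map $\pi$ with $\pi(\mu)\in\mathcal C(\mu)$. Its value $V^\pi$ is the expected discounted sum of $\bar f(\pi(\mu_t))$ along $\mu_{t+1}=\bar F(\pi(\mu_t),\xi^0_{t+1})$.

### 2.3 INTEGRATED Q-FUNCTION AND ORACLE

The optimal value and the integrated Q-function solve

$$Q^\star(\nu)=\bar f(\nu)+\beta\,\mathbb EV^\star(\bar F(\nu,\xi^0)),\qquad V^\star(\mu)=\max_{\mathcal C(\mu)}Q^\star.\tag{1}$$

The Q-function of [S], at a law and a kernel, is $Q^\star$ evaluated at the joint law they induce.

**Assumption 2 (Generative oracle).** A call at $\nu\in\mathcal N$ returns $\bar f(\nu)$ and $\bar F(\nu,\xi^0)$ for a fresh, unobserved $\xi^0$.

This is the oracle that [S] postulates on the chosen net. Here the learner is free to choose where to call it.

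**Definition 3.** An $(\varepsilon,\delta)$-learner for a class of models returns a function $\hat Q$ and a policy $\pi$. In every model of the class, with probability at least $1-\delta$, they must satisfy

$$\sup_{\mathcal N}|\hat Q-Q^\star|\le\varepsilon,\qquad \sup_{\mathcal S}(V^\star-V^\pi)\le\varepsilon.$$

Learners may be adaptive and randomised. We write $n^\star(\varepsilon)$ for the least call budget of an $(\varepsilon,1/3)$-learner.

Whenever we count calls or table entries, we assume that

$$Z\text{ has an }h\text{-net with at most }C_Zh^{-D}\text{ points for every }h\in(0,1].\tag{2}$$

## 3 REGULARITY AND LIPSCHITZ POLICY RESTRICTION

Set

$$K=\max\{2L_F,\beta^{-1/2}\},\qquad \Delta=\frac K{K-1}+\operatorname{diam}\mathcal X+\operatorname{diam}A,$$
$$\omega(r)=2L_f\Delta\sum_{t\ge0}\beta^t\min\{K^tr,1\}.$$

The function $\omega$ is concave and nondecreasing, with $\omega(0)=0$. Splitting the series where $K^tr$ crosses $1$ gives, as $r\to0$,

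$$\omega(r)\asymp\begin{cases}r,&2\beta L_F<1,\\ r\log(1/r),&2\beta L_F=1,\\ r^\alpha,\quad\alpha=\dfrac{\log(1/\beta)}{\log(2L_F)},&2\beta L_F>1.\end{cases}\tag{3}$$

**Theorem 4 (Regularity).** *Equations (1) have a unique continuous solution on the full spaces $\mathcal P(I\times\mathcal X)$ and $\mathcal P(Z)$. Both $V^\star$ and $Q^\star$ have modulus of continuity $\omega$ for $\mathcal W$.*

Let $V_L$ be the optimal value when action kernels must be $L$-Lipschitz from $I\times\mathcal X$ to $(\mathcal P(A),\mathcal W)$. Put $g_L=\sup_{\mathcal S}(V^\star-V_L)$. The next bound needs no regularity of near-optimal kernels.

**Proposition 5 (Restriction rate).** *If $\mathcal X$ lies in a finite-dimensional normed space, then $g_L\le C\omega(1/L)$ for $L\ge1$.*

Appendix A contains both proofs.

## 4 FINITE-NET MEAN-FIELD Q-LEARNING

Choose a finite $r$-net $\mathcal S_r\subset\mathcal S$, with nearest-point map $\Pi$. For each $\mu\in\mathcal S_r$, choose a finite $r$-net $\mathcal R(\mu)\subset\mathcal C(\mu)$. The table is indexed by $\mathcal R=\bigcup_\mu\mathcal R(\mu)$. Ties are always broken in a fixed order.

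For a table $q$, let $\Gamma q$ be its nearest-neighbour extension to $\mathcal N$, and define

$$v_q(\mu)=\max_{\mathcal R(\Pi\mu)}q,\qquad [\mathcal Bq](\nu)=\bar f(\nu)+\beta\,\mathbb Ev_q(\bar F(\nu,\xi^0)).$$

The $\beta$-contraction $\mathcal B$ has a fixed point $Q_{\mathcal R}$. We approximate it by the phased updates of Kearns and Singh (1998).

> **Algorithm 1.** Start from $Q_0=0$. In each phase $t=0,\dots,T-1$, draw $m$ fresh successors $\mu_1',\dots,\mu_m'$ of every $\nu\in\mathcal R$, and set
> $$Q_{t+1}(\nu)=\bar f(\nu)+\frac\beta m\sum_{l=1}^mv_{Q_t}(\mu_l').$$

**Theorem 6 (Finite-sample and discretisation error).** *The fixed point satisfies $\sup_{\mathcal N}|\Gamma Q_{\mathcal R}-Q^\star|\le2\omega(r)/(1-\beta)$. With probability at least $1-\delta$,*

$$\sup_{\mathcal N}|\Gamma Q_T-Q^\star|\le\frac{2\omega(r)+R\beta^T}{1-\beta}+\frac R{(1-\beta)^2}\sqrt{\frac{2\log(2T|\mathcal R|/\delta)}m}.$$

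*Under (2), for $r\le1$, the nets can be chosen with $\log|\mathcal R|\le Cr^{-D}$.*

For any $\mu\in\mathcal P(I\times\mathcal X)$, let $\pi_q(\mu)$ be a point of $\mathcal C(\mu)$ nearest to the maximiser of $q$ on $\mathcal R(\Pi\mu)$. Write $\operatorname{err}(q)=\max_{\mathcal R}|q-Q^\star|$. Let $\ell(\mu)$ be the Wasserstein distance from the label marginal of $\mu$ to $\lambda$.

**Corollary 7 (Greedy policy).** *The map $\pi_q$ can be chosen Borel, and*

$$V^\star(\mu)-Q^\star(\pi_q(\mu))\le2\operatorname{err}(q)+3\omega(r+\ell(\mu)).\tag{4}$$

*In particular, $V^\star-V^{\pi_q}\le(2\operatorname{err}(q)+3\omega(r))/(1-\beta)$ on $\mathcal S$.*

In the three cases of (3), let $r_\varepsilon$ equal $\varepsilon$, $\varepsilon/\log(1/\varepsilon)$ and $\varepsilon^{1/\alpha}$, respectively.

**Theorem 8 (Optimality).** *Let $\varepsilon$ be sufficiently small.*

*(i) Under (2), Algorithm 1 gives an $(\varepsilon,\delta)$-learner with at most $\exp(Cr_\varepsilon^{-D})\log(2/\delta)$ calls.*

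*(ii) Let $\mathcal X=[0,1]^{d_x}$ and $A=[0,1]^{d_a}$ with their sup norms, where $d_x,d_a\ge1$. Let $\lambda$ be uniform and $D=1+d_x+d_a$. For every $\beta,R,L_f,L_F$, the class defined by Assumption 1 has*

$$\log n^\star(\varepsilon)\asymp r_\varepsilon^{-D}.$$

The upper bounds are proved in Appendix B and the lower bound in Appendix E.

## 5 GRAPHON INTERACTIONS

The hard models of Theorem 8 react to an arbitrary feature of the population. In graphon models, an agent reacts only to a few weighted averages. The weights vary with the agent, so the dynamics can still depend on infinitely many features of the population.

**Assumption 9.** Condition (2) holds and $\lambda$ has no atoms. For a known Lipschitz map $\phi:Z\times Z\to[0,1]^k$, put $J(z,\nu)=\int\phi(z,z')\,\nu(dz')$. The coefficients have the form

$$f(z,\nu)=f_0(z,J(z,\nu)),\qquad F(z,\nu,e,e^0)=F_0(z,J(z,\nu),e,e^0).$$

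The Borel maps $f_0,F_0$ and the noise laws are unknown. For known constants $R,L_0>0$, we have $|f_0|\le R$, and both

$$|f_0(z,y)-f_0(z',y')|\quad\text{and}\quad\mathbb E\,d\big(F_0(z,y,\xi,e^0),F_0(z',y',\xi,e^0)\big)$$

are at most $L_0(\rho(z,z')+|y-y'|_\infty)$.

This implies Assumption 1. Let $P_{e^0}(z,y)$ be the law of $F_0(z,y,\xi,e^0)$, and let $M(\cdot)$ be nonincreasing. We say that the noise has *complexity at most* $M(\cdot)$ if, for each $h\in(0,1]$, the space $E^0$ splits into at most $M(h)$ Borel cells within which

$$\sup_{z,y}\mathcal W\big(P_{e^0}(z,y),P_{\tilde e^0}(z,y)\big)\le h.$$

The learner knows $M(\cdot)$ but not the cells.

**Theorem 10 (Learning with graphon interactions).** *Consider the models satisfying Assumption 9 with noise complexity at most $M(\cdot)$. For $\varepsilon\le1/2$, there is an $(\varepsilon,\delta)$-learner making at most*

$$\varepsilon^{-C\log(2M(\varepsilon^C))}\log(2/\delta)$$

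*non-adaptive calls. The constant $C$ does not depend on $M(\cdot)$.*

The cost is polynomial when the noise takes a fixed number of values. If $E^0$ is a finite-dimensional cube and $P_{e^0}$ is uniformly Lipschitz in $e^0$, then $M(h)$ is polynomial in $1/h$, and the cost is $\exp(O(\log^2(1/\varepsilon)))$. This covers the congestion benchmark of [S, Appendix H] for any atomless label law.

**Theorem 11 (Matching lower bounds).** *In Assumption 9, take $\mathcal X=\{0,1\}$, $A=[0,1]$, uniform $\lambda$, $R=1$, $L_0=2$, and*

$$\phi(z,z')=\big(\exp(-|u-u'|)\,x'a',\ x'\big).$$

*For sufficiently small $\varepsilon$, the following hold.*

*(i) The class with at most $M$ common-noise values has $\log n^\star(\varepsilon)\asymp\log M\,\log(1/\varepsilon)$, uniformly over $2\le M\le\exp(\varepsilon^{-1/12})$.*

*(ii) The class with $E^0=[0,1]$ and every map $e^0\mapsto P_{e^0}(z,y)$ 2-Lipschitz has $\log n^\star(\varepsilon)\asymp\log^2(1/\varepsilon)$.*

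The first component of $\phi$ is the congestion interaction of [S], and the second measures the mean state. The lower bounds of Theorems 8 and 11 hold even if the only task is to estimate the value, or to find a near-optimal policy, at one known initial law.

The difficulty behind Theorem 10 is that common noise correlates the transitions of different labels. Learning each agent's transition law separately therefore does not determine the distribution of the next population. The proof in Appendices C–D has three ingredients.

1. Small sets of labels serve as probes, so one call reveals many local transitions under the same shock.
2. The joint law of all these transitions is stably determined by its marginals on $O(\log 2M)$ coordinates.
3. Each marginal depends on only $O(\log 2M)$ interaction averages. By convexity, one batch of calls estimates it for every table entry at once.

## 6 TRANSFER TO FINITE-POPULATION MARL

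Suppose that $|f_N-f|\le\varepsilon_N^f$ and $\mathbb E_\xi\,d(F_N,F)\le\varepsilon_N^F$, uniformly in the remaining arguments. Put $\ell_N=\mathcal W(N^{-1}\sum_i\delta_{u_i},\lambda)$ and

$$\kappa_N=\sup\,\mathbb E\,\mathcal W\Big(\frac1N\sum_i\delta_{Z^i},\frac1N\sum_i\operatorname{Law}(Z^i)\Big),$$

where the supremum is over independent $Z$-valued variables. Projection onto a finite net shows that $\kappa_N\to0$.

Given a table $q$, let the agents draw their actions independently from the conditional action laws of $\pi_q(\mu_t^N)$. Denote the resulting value by $V_N^q$.

**Corollary 12 (Finite-$N$ policy bound).** *For every compact action space and every initial configuration,*

$$V_N-V_N^q\le\frac{2\operatorname{err}(q)+3\omega(r+\ell_N)+3\omega(\kappa_N+\varepsilon_N^F)+2\varepsilon_N^f}{1-\beta}.$$

This applies to the tables produced for both Theorem 6 and Theorem 10. Appendix F gives the proof.

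## 7 CONCLUSION AND LIMITATIONS

For general Lipschitz interactions, a table on joint laws is optimal up to the constant in the exponent. For known graphon interactions, the worst-case cost is instead set by the common noise. It is polynomial for finitely many shocks and quasi-polynomial for finite-dimensional Lipschitz shocks.

The constants in the upper and lower exponents are not matched. Theorem 10 counts oracle calls only: its fitting step is not claimed to be efficient, and its table is still exponentially large. It also reads the returned law on very small label sets, so it does not cover learning from one finite-agent trajectory. We report no experiments.

## A PROOFS OF THE REGULARITY RESULTS

We use the following observation from [S, Lemma 14].

**Lemma 13 (Transport of actions).** *Given $\nu\in\mathcal C(\mu)$ and $\mu'\in\mathcal P(I\times\mathcal X)$, some $\nu'\in\mathcal C(\mu')$ satisfies $\mathcal W(\nu,\nu')\le\mathcal W(\mu,\mu')$. This remains true if the label distance is weighted.*

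*Proof.* Move the label–state pair along an optimal coupling of $\mu$ and $\mu'$, leaving its action unchanged. □

*Proof of Theorem 4.* Put $\theta=K/(K-1)$, so that $\theta+K=K\theta$. Let $\mathcal W_\theta$ be the Wasserstein distance for the cost $(\theta|u-u'|+d+d_A)/\Delta$, omitting $d_A$ on label–state laws. Then $\mathcal W_\theta\le\min\{\mathcal W,1\}$ and $\mathcal W\le\Delta\mathcal W_\theta$.

Couple $\nu,\nu'$ optimally for $\mathcal W_\theta$. Let $a$ be the mean label distance and $b$ the mean state–action distance, so $\mathcal W(\nu,\nu')\le a+b$. Using the same idiosyncratic noise on both sides gives

$$\Delta\,\mathcal W_\theta\big(\bar F(\nu,e^0),\bar F(\nu',e^0)\big)\le\theta a+2L_F(a+b)\le K(\theta a+b)=K\Delta\,\mathcal W_\theta(\nu,\nu').$$

Likewise, $|\bar f(\nu)-\bar f(\nu')|\le2L_f(a+b)\le2L_f\Delta\,\mathcal W_\theta(\nu,\nu')$.

For $s\le1$ we have $2L_f\Delta s+\beta\omega(Ks)=\omega(s)$. Hence, if $V$ has modulus $\omega$ for $\mathcal W_\theta$, so does $\bar f+\beta\mathbb EV(\bar F)$. By Lemma 13, so does its maximum over the compact set $\mathcal C(\mu)$.

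The Bellman operator is a $\beta$-contraction. Its iterates from zero therefore converge uniformly to the unique solution, which inherits the modulus. Finally, use $\mathcal W_\theta\le\mathcal W$. □

*Proof of Proposition 5.* Tensor-product hat functions of mesh $h$ give a partition of unity $(\psi_i)$ on $I\times\mathcal X$. Their supports have diameter at most $Ch$, and $\sum_i|\psi_i(y)-\psi_i(y')|\le C\rho(y,y')/h$.

Given $\nu\in\mathcal C(\mu)$, let $\vartheta_i$ be the normalised action marginal of $\psi_i\nu$, chosen arbitrarily if this measure vanishes. The kernel $\sum_i\psi_i\vartheta_i$ is $C/h$-Lipschitz. The measures $\psi_i\nu$ and $(\psi_i\mu)\otimes\vartheta_i$ have the same action marginal, so they can be coupled at cost $Ch$ per unit mass.

Take $h=C/L$. Then every $\nu\in\mathcal C(\mu)$ is within $C/L$ of a law induced by an $L$-Lipschitz kernel. By Theorem 4, the restricted Bellman operator moves $V^\star$ by at most $\omega(C/L)$. Contraction and concavity give $g_L\le C\omega(1/L)$. □

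## B PROOFS FOR FINITE-NET Q-LEARNING

The covering bound uses the standard multiscale estimate for $\mathcal W$; see Weed and Bach (2019).

**Lemma 14 (Covering).** *Under (2), for $r\le1$, the space $\mathcal P(Z)$ is covered by $\exp(Cr^{-D})$ sets of diameter at most $r$.*

*Proof.* For $0\le j\le n$, take $2^{-j}$-nets $Z_j$ as in (2). Let $p_n$ be a nearest-point map onto $Z_n$. Let $p_{j-1}$ be $p_j$ followed by a nearest-point map onto $Z_{j-1}$.

If $\varphi$ is 1-Lipschitz, then $\varphi\circ p_j-\varphi\circ p_{j-1}$ is a function of $p_j$ bounded by $2^{1-j}$. Telescoping and Kantorovich duality give

$$\mathcal W(\nu,\nu')\le2^{1-n}+C\sum_{j=0}^n2^{-j}\|p_{j\#}(\nu-\nu')\|_1.$$

Partition the probability simplex on $Z_j$ into at most $(5\cdot4^{n-j})^{|Z_j|}$ sets of $\ell^1$-diameter at most $4^{j-n}$. Two laws that fall in the same set at every level are within $C2^{-n}$. The logarithm of the number of classes is at most

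$$C\sum_{j\le n}2^{jD}(1+n-j)\le C2^{nD}.$$

Choose $2^{-n}$ comparable to a small multiple of $r$. □

*Proof of Theorem 6.* Theorem 4, applied to each of the two nets, gives

$$|v_{Q^\star}-V^\star|\le2\omega(r)\quad\text{on }\mathcal S.\tag{5}$$

Thus $|\mathcal BQ^\star-Q^\star|\le2\beta\omega(r)$ on $\mathcal R$, and $\operatorname{err}(Q_{\mathcal R})\le2\beta\omega(r)/(1-\beta)$. By Lemma 13, $\mathcal R$ is a $2r$-net of $\mathcal N$. Every table therefore satisfies

$$\sup_{\mathcal N}|\Gamma q-Q^\star|\le\operatorname{err}(q)+2\omega(r).\tag{6}$$

This proves the first claim.

All iterates, and $Q_{\mathcal R}$, are bounded by $H=R/(1-\beta)$. Apply Hoeffding's inequality conditionally on the preceding phases. With probability at least $1-\delta$, for every $t<T$,

$$\|Q_{t+1}-\mathcal BQ_t\|_\infty\le b:=H\sqrt{2\log(2T|\mathcal R|/\delta)/m}.$$

Hence $\|Q_T-Q_{\mathcal R}\|_\infty\le H\beta^T+b/(1-\beta)$, which proves the second claim.

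By Lemma 14, every subset of $\mathcal P(Z)$ has an internal $r$-net of size at most $\exp(Cr^{-D})$. The same holds for $\mathcal S$, which embeds isometrically by fixing an action. Multiplying the two sizes proves the last claim. □

*Proof of Corollary 7.* Lemma 13 makes $\mathcal C$ continuous in the Hausdorff metric. The measurable maximum theorem then gives a Borel choice of $\pi_q$.

Transporting labels alone shows that $\mathcal W(\mu,\Pi\mu)\le s:=r+\ell(\mu)$. Let $\bar\nu$ be the chosen maximiser of $q$. Lemma 13 gives $\mathcal W(\pi_q(\mu),\bar\nu)\le s$, while

$$Q^\star(\bar\nu)\ge V^\star(\Pi\mu)-\omega(r)-2\operatorname{err}(q).$$

Two applications of Theorem 4 yield (4). Summing (4) with discounting along the controlled process gives the value bound. □

*Proof of Theorem 8(i).* Take $r=cr_\varepsilon$, $T=\lceil C\log(1/\varepsilon)\rceil$ and $m=\lceil C\varepsilon^{-2}\log(2T|\mathcal R|/\delta)\rceil$. Theorem 6 and Corollary 7 give accuracy $\varepsilon$ with $Tm|\mathcal R|$ calls. □

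## C IDENTIFICATION FROM SMALL MARGINALS

The first lemma is a variant of the partial-identification bound of Wigderson and Yehudayoff (2016).

**Lemma 15 (Sparse measures).** *Let $\sigma$ be a signed measure on $\mathbb Z^n$ with at most $2^s$ atoms, where $s\ge0$ is an integer. Some set $B$, determined by at most $s$ coordinates, satisfies*

$$|\sigma(B)|\ge\tfrac13(6n)^{-s}\|\sigma\|_1.$$

*Proof.* We use induction on $s$; the case $s=0$ is immediate. Normalise $\|\sigma\|_1=1$. Let $m$ be a vector of coordinatewise medians of $|\sigma|$. If $|\sigma|(\{m\})\ge2/3$, take $B=\mathbb Z^n$.

Otherwise, one of the $2n$ sets $\{x_i<m_i\}$, $\{x_i>m_i\}$ has $|\sigma|$-mass at least $1/(6n)$. Its complement has mass at least $1/2$. Either that set or its complement contains at most $2^{s-1}$ atoms. Restrict $\sigma$ to it, apply the induction hypothesis, and intersect the two sets. □

We now pass from atoms to clusters. The block width $w$ below will be chosen independently of the number of clusters, which is what permits continuous noise.

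**Lemma 16 (Clustered measures).** *Let $j\ge1$ and $w\ge2$ be integers. Suppose that $2^j$ translates of $\{0,1,2\}^n$ together cover the supports of two probability laws $p,\tilde p$ on $\mathbb Z^n$. Suppose also that their marginals satisfy $\|p_S-\tilde p_S\|_1\le\zeta$ whenever $|S|\le2j$. Then there is a coupling with*

$$\mathbb P(|X-\tilde X|_\infty\ge w)\le2(6n)^{2j}\big(\zeta+2(2n/w)^j\big).$$

*Proof.* Take independent shifts $t_i$, uniform on $\{0,\dots,w-1\}$, and put $\Phi(x)_i=\lfloor(x_i+t_i)/w\rfloor$. On a given translate, each coordinate of $\Phi$ takes at most two values, and it takes two with probability at most $2/w$.

Call the translate bad if this happens in at least $j$ coordinates. By independence, this has probability at most $(2n/w)^j$. Assign each support point to one translate containing it. We can then fix shifts for which the points assigned to bad translates have $(p+\tilde p)$-mass at most $b=2(2n/w)^j$.

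Each remaining translate has at most $2^j$ images. Hence $\Phi_\#(p-\tilde p)=\sigma+\sigma'$, where $\sigma$ has at most $2^{2j}$ atoms and $\|\sigma'\|_1\le b$. Since $\Phi$ acts coordinatewise, $|\sigma(B)|\le\zeta+b$ for every $B$ determined by at most $2j$ coordinates. Lemma 15 gives

$$\tfrac12\|\Phi_\#(p-\tilde p)\|_1\le\tfrac32(6n)^{2j}(\zeta+b)+\tfrac b2\le2(6n)^{2j}(\zeta+b).$$

Lift a maximal coupling of the two images. Points with equal images are at sup distance less than $w$. □

The next estimate is a form of the section–projection inequality of Rogers and Shephard (1958). Uniform laws on convex sets are taken relative to their affine hulls.

**Lemma 17 (Projected smoothing).** *Let $Y$ be uniform on a compact convex set $\mathcal K$ of dimension at most $p$. Let $T$ be an affine map into $\mathbb R^s$. For $y\in\mathcal K$ and $\tau\in(0,1]$, the law of $T((1-\tau)y+\tau Y)$ has density at most $3((p+1)/\tau)^s$ with respect to the uniform law on $T\mathcal K$.*

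*Proof.* Put $s'=\dim T\mathcal K\le s$. The density $v(a)$ of $TY$ is proportional to the volume of the fibre over $a$. By convexity, the fibre over $(1-t)a+ta'$ contains a copy of the fibre over $a$ scaled by $1-t$.

Thus $v\ge(1-t)^pv(a)$ on $(1-t)a+tT\mathcal K$, a set of uniform measure $t^{s'}$. Taking $t=1/(p+1)$ gives $v(a)\le3(p+1)^{s'}$. The homothety with centre $Ty$ and ratio $\tau$ maps $T\mathcal K$ into itself and multiplies the density bound by $\tau^{-s'}$. □

## D PROOF OF THEOREM 10

Fix $r\le1/2$ with $1/r$ an integer, and choose $\mathcal R$ with $\log|\mathcal R|\le Cr^{-D}$. A quantity is called *polynomial* if it is at most $r^{-C}$, with $C$ independent of $M(\cdot)$ and $\delta$. A model is *admissible* if it belongs to the class in Theorem 10. Tildes refer to a second admissible model.

### D.1 Learning the transitions

**Proposition 18.** *There are $\tau\ge r^C$ and a non-adaptive procedure with at most $r^{-C\log(2M(\tau))}\log(2/\delta)$ calls that has the following property. With probability at least $1-2\delta/3$, it returns admissible dynamics such that, for each $\nu\in\mathcal R$, some coupling of the common noises satisfies*

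$$\mathbb E\,\mathcal W\big(\bar F(\nu,\xi^0),\tilde{\bar F}(\nu,\tilde\xi^0)\big)\le Cr.\tag{7}$$

*Proof.* **Step 1: finitely many coordinates.** Choose an internal $r$-net $z_i=(u_i,x_i,a_i)$, $i\le n_1$, of $\operatorname{supp}\lambda\times\mathcal X\times A$. Normalising the functions $(2r-d(\cdot,x))_+$ over an $r$-net of $\mathcal X$ gives a partition of unity $\psi_1,\dots,\psi_{n_2}$. We may take $n=n_1n_2$ and a common Lipschitz constant $L_\psi\ge1$ to be polynomial.

For $\mathbf y=(y_i)\in([0,1]^k)^{n_1}$, define $O(\mathbf y,e^0)\in[0,1]^n$ by

$$O_{il}(\mathbf y,e^0)=\int\psi_l\,dP_{e^0}(z_i,y_i).$$

Put $\mathbf J(\nu)=(J(z_i,\nu))_{i\le n_1}$. Any two laws on $\mathcal X$ satisfy

$$\mathcal W(\vartheta,\tilde\vartheta)\le4r+C\sum_l\Big|\int\psi_l\,d(\vartheta-\tilde\vartheta)\Big|.$$

Couple the two models at the same $z\sim\nu$, then replace $z$ by its nearest $z_i$. For $\nu\in\mathcal N$, this gives

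$$\mathcal W\big(\bar F(\nu,e^0),\tilde{\bar F}(\nu,\tilde e^0)\big)\le Cr+Cn\,|O(\mathbf J(\nu),e^0)-\tilde O(\mathbf J(\nu),\tilde e^0)|_\infty.\tag{8}$$

**Step 2: reduction to small marginals.** Set, in this order,

$$w=\frac{72n^3}r,\quad \eta=\frac r{nw},\quad \tau=\frac\eta{L_\psi(1+L_0)},\quad j=\lceil\log_2(2M(\tau))\rceil,\quad \zeta=\frac r{(6n)^{2j}}.$$

For $o\in[0,1]^n$, let $[o]=\lfloor o/\eta+U\rfloor$, where $U$ is an independent uniform vector in $[0,1)^n$. This random rounding takes values in $\{0,\dots,1/\eta\}^n$.

The set $\mathcal J=\mathbf J(\mathcal N)$ is known, compact and convex. Let $Y$ be uniform on it and independent of $\xi^0$. Let $p_\nu$ be the law of

$$X_\nu=\big[O\big((1-\tau)\mathbf J(\nu)+\tau Y,\ \xi^0\big)\big].$$

The choice of $\tau$ ensures that

$$|\eta X_\nu-O(\mathbf J(\nu),\xi^0)|_\infty\le2\eta.\tag{9}$$

Let $Y$ range over $\mathcal J$ and $\xi^0$ over one noise cell at scale $\tau$. Each coordinate before rounding then varies by at most $L_\psi(L_0\tau+\tau)=\eta$. Hence $p_\nu$ is supported on at most $M(\tau)$ translates of $\{0,1,2\}^n$.

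Suppose that two admissible models satisfy

$$\|(p_\nu)_S-(\tilde p_\nu)_S\|_1\le\zeta\qquad\text{for all }\nu\in\mathcal R,\ |S|\le2j.\tag{10}$$

Lemma 16 couples $X_\nu$ and $\tilde X_\nu$ within distance $w$, except with probability $2r+4r^j\le6r$. Extend this coupling to the common noises using their conditional laws. Outside the exceptional event, (9) bounds the sup norm in (8) by $(w+4)\eta\le2r/n$. Since $\mathcal W$ is bounded, (7) follows. It remains to achieve (10).

**Step 3: labels as probes.** We claim that, for any $\mathbf y\in\mathcal J$, one call simulates $[O(\mathbf y,\xi^0)]$ with arbitrarily small total-variation error.

Fix $\iota>0$. Since $\lambda$ is atomless and $u_i\in\operatorname{supp}\lambda$, there are disjoint Borel sets $B_i\subset(u_i-\iota,u_i+\iota)$ with $\lambda(B_i)>0$ and $\sum_i\lambda(B_i)\le\iota$. From a fixed finite subset of $\mathcal N$, choose $\nu$ with $|\mathbf J(\nu)-\mathbf y|_\infty\le\iota$.

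Give every agent with label in $B_i$ the state–action pair $(x_i,a_i)$, and leave the rest of $\nu$ unchanged. The resulting law $\nu^\dagger$ belongs to $\mathcal N$. For $u\in B_i$, it satisfies $|J((u,x_i,a_i),\nu^\dagger)-y_i|_\infty\le C\iota$.

A call at $\nu^\dagger$ returns $\mu'=\bar F(\nu^\dagger,\xi^0)$. Labels do not move, so simultaneously for all $i,l$,

$$\Big|\frac1{\lambda(B_i)}\int_{B_i\times\mathcal X}\psi_l(x)\,\mu'(du,dx)-O_{il}(\mathbf y,\xi^0)\Big|\le CL_\psi\iota.$$

After random rounding, the total-variation error is at most $CnL_\psi\iota/\eta$. The number of calls below does not depend on $\iota$. Choose $\iota$ so that these errors sum to at most $\delta/3$. At that cost in failure probability, we may treat the simulation as exact.

**Step 4: estimating all marginals.** Fix $S$ with $|S|\le2j$. Let $T_S\mathbf y$ list those $y_i$ for which some $(i,l)$ belongs to $S$. The vector $O_S(\mathbf y,e^0)$ depends on $\mathbf y$ only through $T_S\mathbf y$, which has at most $2jk$ real coordinates.

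Let $\gamma_S$ be the uniform law on $T_S\mathcal J$. By Lemma 17, $T_S((1-\tau)\mathbf J(\nu)+\tau Y)$ has a density $v_{\nu,S}$ with respect to $\gamma_S$, and

$$v_{\nu,S}\le\Lambda:=3\big((kn_1+1)/\tau\big)^{2jk}.$$

This density depends only on known data.

Draw $b_1,\dots,b_m$ independently from $\gamma_S$. Apply Step 3 at a measurably chosen point of $\mathcal J$ above each $b_t$, obtaining $X^t$. For every $\nu\in\mathcal R$ and $x\in\{0,\dots,1/\eta\}^S$, the average

$$\frac1m\sum_{t=1}^mv_{\nu,S}(b_t)\,\mathbf 1\{X_S^t=x\}$$

is an unbiased estimate of $(p_\nu)_S(x)$. Its summands are independent and lie in $[0,\Lambda]$. The same calls serve every $\nu$.

Put $\zeta'=\frac14\zeta(1+1/\eta)^{-2j}$. There are at most $N_0=|\mathcal R|(n+1)^{2j}(1+1/\eta)^{2j}$ triples $(\nu,S,x)$. Take

$$m=\big\lceil(\Lambda/\zeta')^2\log(6N_0/\delta)\big\rceil.$$

By Hoeffding's inequality, all estimates are $\zeta'$-accurate with probability at least $1-\delta/3$. Since $\log|\mathcal R|$ is polynomial, the total number of calls is at most

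$$(n+1)^{2j}m\le r^{-Cj}\log(2/\delta).$$

**Step 5: fitting.** Round the estimates to the nearest multiples of $\zeta'$. Return any admissible dynamics whose marginal probabilities are all within $2\zeta'$ of the rounded values, or a default if none exist. There are finitely many possible rounded arrays, so this choice can be fixed in advance and is measurable.

On the event of Step 4, the true dynamics qualify. The true and returned probabilities then differ by at most $4\zeta'$ each. Summing over $x$ gives (10). □

### D.2 Learning the reward

The oracle reports only the total reward, so the probes of Step 3 do not apply. We use an eluder-type selection (Russo and Van Roy, 2013), bounded by an orthogonalisation argument of the kind used for reduced bases (Binev et al., 2011).

**Proposition 19.** *With at most $r^{-C}\log(2/\delta)$ non-adaptive calls, one can find an admissible reward satisfying $\sup_{\mathcal N}|\tilde{\bar f}-\bar f|\le Cr$ with probability at least $1-\delta/3$.*

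*Proof.* Fix an $r$-net of $\mathcal X\times A$ of polynomial size $n_3$, and split $I$ into $1/r$ equal intervals. Let $\mathcal K\subset\mathcal N$ consist of the laws whose conditional state–action law is supported on this net and is constant on each interval. This is a polytope of polynomial dimension, and every point of $\mathcal N$ is within $2r$ of it. Its elements are dominated by $n_3\nu_0$, where $\nu_0$ is the product of $\lambda$ and the uniform law on the net.

Let $Y$ be uniform on $\mathcal K$. For $\nu\in\mathcal K$, put $\nu'=(1-r)\nu+rY$ and define the linear functional

$$\mathcal L_\nu(g)=\mathbb E\int g(z,J(z,\nu'))\,\nu'(dz).$$

Every admissible reward satisfies $|\mathcal L_\nu(f_0)-\bar f(\nu)|\le Cr$. A call at $\nu'$ gives an unbiased estimate of $\mathcal L_\nu(f_0)$ bounded by $R$.

Let $\gamma(dz,dy)=\nu_0(dz)\gamma_z(dy)$, where $\gamma_z$ is uniform on $J(z,\mathcal K)$. Use $\nu'\le n_3\nu_0$, then apply Lemma 17 to each map $J(z,\cdot)$. This gives

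$$|\mathcal L_\nu(g)|\le\Lambda_0\|g\|_{L^1(\gamma)}\le\Lambda_0\|g\|_{L^2(\gamma)}$$

with $\Lambda_0$ polynomial. We identify $\mathcal L_\nu$ with a vector of $L^2(\gamma)$.

Let $\mathcal D$ be the set of differences of admissible functions $f_0$, and put $\kappa=r/(\Lambda_0+1)$. Functions in $\mathcal D$ are $2L_0$-Lipschitz and bounded by $2R$. They therefore lie within $\kappa/4$ of a space $\mathcal H_0\subset L^2(\gamma)$ of piecewise constant functions, of polynomial dimension $m_0$. Set

$$T=\lceil16R^2m_0/\kappa^2\rceil,\qquad \zeta_0=\kappa/(4\sqrt T).$$

For as long as possible, select $\nu_t\in\mathcal K$ and $g_t\in\mathcal D$ such that

$$\mathcal L_{\nu_t}(g_t)>r,\qquad |\mathcal L_{\nu_s}(g_t)|\le\zeta_0\quad(s<t).$$

This selection uses no calls. We claim that it produces fewer than $T$ pairs. Suppose otherwise. In $L^2(\gamma)\oplus\mathbb R^T$, with $(\mathbf e_t)$ the standard basis of $\mathbb R^T$, set

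$$a_t=(\mathcal L_{\nu_t},\mathbf e_t),\qquad b_t=\Big(g_t,-\sum_{s<t}\mathcal L_{\nu_s}(g_t)\mathbf e_s\Big).$$

Then $\|a_t\|\le\Lambda_0+1$, $\langle a_t,b_t\rangle>r$, and $\langle a_s,b_t\rangle=0$ for $s<t$. So $b_t$ is at distance greater than $\kappa$ from the span of $b_{t+1},\dots,b_T$. Gram–Schmidt in reverse order gives orthonormal vectors $w_t$ with $\langle w_t,b_t\rangle>\kappa$.

Let $P$ be the orthogonal projection onto $\mathcal H_0\oplus\{0\}$. We have $\|b_t-Pb_t\|\le\kappa/2$ and $\|Pb_t\|\le2R$. It follows that $\|Pw_t\|>\kappa/(4R)$. This gives the contradiction

$$m_0\ge\sum_{t\le T}\|Pw_t\|^2>\frac{T\kappa^2}{16R^2}\ge m_0.$$

Now estimate every selected $\mathcal L_{\nu_t}(f_0)$ within $\zeta_0/4$. Hoeffding's inequality gives the stated cost and confidence. Round and fit as in Step 5, obtaining an admissible $\tilde f_0$ with $|\mathcal L_{\nu_t}(f_0-\tilde f_0)|\le\zeta_0$ for all selected $t$.

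The selection has stopped and $\mathcal D$ is symmetric. Hence $|\mathcal L_\nu(f_0-\tilde f_0)|\le r$ for every $\nu\in\mathcal K$. The result follows because $\mathcal K$ is $2r$-dense and both integrated rewards are Lipschitz. □

### D.3 Completion of the proof

Let $\tilde{\mathcal B}$ be the table operator of the fitted reward and dynamics, and let $q$ be its fixed point. Computing $q$ requires no further calls.

With probability at least $1-\delta$, the conclusions of both propositions hold. Theorem 4, Jensen's inequality and (7) then give, for $\nu\in\mathcal R$,

$$\big|\mathbb EV^\star(\tilde{\bar F}(\nu,\tilde\xi^0))-\mathbb EV^\star(\bar F(\nu,\xi^0))\big|\le\omega(Cr).$$

Together with (5), this yields

$$\max_{\mathcal R}|\tilde{\mathcal B}Q^\star-Q^\star|\le Cr+2\omega(r)+\omega(Cr)\le C\omega(r).$$

By contraction, $\operatorname{err}(q)\le C\omega(r)$. By (6) and Corollary 7, both $\Gamma q$ and $\pi_q$ have error at most $C\omega(r)$. By (3), this is at most $\varepsilon$ for some admissible choice $r\ge\varepsilon^C$. Adding the two call budgets proves Theorem 10. □

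## E LOWER BOUNDS

Both constructions use the standard reduction to searching for a hidden set.

**Lemma 20.** *Suppose that a reference model has $Q^\star=v_0$ throughout $\mathcal C(\mu_0)$. Let $(U_\theta)_{\theta\in\Theta}$ be finitely many disjoint Borel subsets of $\mathcal N$. For each $\theta$, suppose there is a model in which*

- *oracle answers outside $U_\theta$ have the reference distribution;*
- *$Q^\star=v_0$ on $\mathcal C(\mu_0)\setminus U_\theta$;*
- *$V^\star(\mu_0)>v_0+2\varepsilon$.*

*Consider estimating $V^\star(\mu_0)$ within $\varepsilon$, or finding a policy that is $\varepsilon$-optimal at $\mu_0$. Solving either task with probability $2/3$ in all these models requires at least $|\Theta|/3-1$ calls.*

*Proof.* Take a learner with $n$ calls. If it returns a policy, count its action at $\mu_0$ as one extra query. Let $p_\theta$ be the probability of querying $U_\theta$ in the reference model. Disjointness gives $\sum_\theta p_\theta\le n+1$.

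The runs in the reference model and in model $\theta$ can be coupled to agree until the first query in $U_\theta$. A successful policy in model $\theta$ must act in $U_\theta$, so the policy task forces $p_\theta\ge2/3$. The sets of correct value estimates in the two models are disjoint, so the value task forces $p_\theta\ge1/3$. □

### E.1 Proof of Theorem 8(ii)

The upper bound is part (i).

**A packing of actions.** Let $\mu_0$ be uniform on $I\times[1/2,1]^{d_x}$, and let $\nu_0$ be its product with the uniform law on $A$. Divide the support of $\nu_0$ into $m\asymp h^{-D}$ cubes of side $h$, where $1/(2h)$ is an integer.

Fix a nonzero 1-Lipschitz function $\chi$ on the unit cube that vanishes on the boundary and is odd under reflection of the last coordinate about $1/2$. Then $|\chi|\le1$. Let $\chi_i$ be its copy on cube $i$, rescaled in the argument only. For $\theta\in\{\pm1\}^m$, the law

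$$\nu_\theta=\Big(1+\sum_i\theta_i\chi_i\Big)\nu_0$$

belongs to $\mathcal C(\mu_0)$. The function $\frac h2\sum_i(\theta_i-\theta_i')\chi_i$ is 1-Lipschitz. Testing against it gives $\mathcal W(\nu_\theta,\nu_{\theta'})\ge ch$ whenever at least $m/4$ signs differ.

By the Varshamov–Gilbert bound, there are at least $\exp(m/8)$ sign vectors with this pairwise separation. For small $r$, we thus obtain at least $\exp(cr^{-D})$ laws $\nu_\theta$ whose open $r$-balls $U_\theta$ are disjoint.

**The models.** Put $b=\min\{1/4,1/(4L_F)\}$ and $\varphi(y)=(b-|y-b|)_+$, and take $r\le b$. Write $x_1$ for the first state coordinate. The reward is $\min\{R,L_f\}x_1$. The first coordinate of the next state is

$$L_F\max\Big\{\varphi\Big(x_1+\int x_1'\,\nu(dz')\Big),\ \big(r-\mathcal W(\nu,\nu_\theta)\big)_+\Big\},$$

and its other coordinates are zero. The reference model omits the second term of the maximum. All these models satisfy Assumption 1, and model $\theta$ agrees with the reference outside $U_\theta$.

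Start from $\mu_0$ with action $\nu$. The first term vanishes, so all agents move to the first coordinate $y_1=L_F(r-\mathcal W(\nu,\nu_\theta))_+$. From then on they share a first coordinate $y_t\le1/4$. The second term therefore vanishes, and $y_{t+1}=L_F\varphi(2y_t)$.

If $\nu\notin U_\theta$, all rewards after time zero vanish. If $\nu=\nu_\theta$, then $y_t=(2L_F)^tr/2$ until $2y_t$ first exceeds $b$, and later rewards are nonnegative. The discounted gain is at least $c\omega(r)$ in each case of (3):

- If $2\beta L_F<1$, the first term has order $r$.
- If $2\beta L_F=1$, there are order $\log(1/r)$ terms, each of order $r$.
- If $2\beta L_F>1$, the last term of the growth phase has order $r^\alpha$.

Take $r=Cr_\varepsilon$ with $C$ large, and apply Lemma 20. □

### E.2 Proof of Theorem 11

The upper bounds follow from Theorem 10. For the lower bound in (i), put $\eta=\varepsilon^{1/3}$. Let $s$ be the largest odd integer with $2^{2s-1}\le M$. Then

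$$\tfrac15\log_2M\le s\le2\varepsilon^{-1/12}.$$

For small $\varepsilon$, we have $\eta\le\min\{1/20,1/(4s)\}$.

**Steering the interaction.** Write $J=(J_1(u,\nu),J_2(\nu))$, and define

$$J_\circ(u)=\frac12\int_0^1\exp(-|u-v|)\,dv>0.3,\qquad \Psi_\nu(u)=J_1(u,\nu)-J_\circ(u).$$

For $\nu\in\mathcal N$, we have $\Psi_\nu(u)=\int\exp(-|u-u'|)(x'a'-\frac12)\,\nu(dz')$. Both $J_\circ$ and $\Psi_\nu$ are 1-Lipschitz.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Set

$$u_i=\frac{i-1/2}s,\qquad B=\Big\lfloor\frac1{2(1+\|\chi''\|_\infty)\eta s^2}\Big\rfloor,\qquad \Theta=\{1,\dots,B\}^s.$$

For small $\varepsilon$, $B\ge\varepsilon^{-1/7}$. Given $\theta\in\Theta$, let

$$\psi_\theta(u)=\sum_{i=1}^s2\theta_i\eta\,\chi(s(u-u_i)),\qquad a_\theta=\tfrac12(1+\psi_\theta-\psi_\theta'').$$

The choice of $B$ ensures that $a_\theta$ takes values in $[0,1]$. The function $\frac12\exp(-|u|)$ is a fundamental solution of $1-\partial_u^2$. Thus playing $a_\theta(u)$ at $\mu_0=\lambda\otimes\delta_1$ gives $\Psi_\nu=\psi_\theta$.

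**The dynamics.** For $1\le i\le s$ and $1\le j\le B$, define

$$b_{ij}(u,y)=\big(\eta-|u-u_i|-|y_1-J_\circ(u)-2j\eta|\big)_+.$$

These functions are 2-Lipschitz and are positive on disjoint sets. Since their domain is convex, any combination with coefficients in $[-1,1]$ is also 2-Lipschitz.

The common noise is a uniformly chosen pair $(\sigma,\sigma')\in\{\pm1\}^s\times\{\pm1\}^s$ subject to $\prod_i\sigma_i'=1$. It has $2^{2s-1}\le M$ values. With $\xi$ uniform on $[0,1]$, set

$$F_0=\mathbf 1\Big\{\xi\le\frac14+\sum_{i,j}\gamma_{ij}b_{ij}(u,y)\Big\}.$$

In the reference model, $\gamma_{ij}=\sigma_i$. In model $\theta$, replace $\gamma_{i\theta_i}$ by $\sigma_i'$ for each $i$. These dynamics satisfy Assumption 9.

Call $(i,j)$ *active* at $\nu$ if $b_{ij}(u,J(u,\nu))>0$ for some $u$. Since $\Psi_\nu$ is 1-Lipschitz, this implies $|\Psi_\nu(u_i)-2j\eta|<\eta$. So at most one $j$ is active for each $i$. Define the disjoint sets

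$$U_\theta=\{\nu\in\mathcal N:|\Psi_\nu(u_i)-2\theta_i\eta|<\eta\text{ for every }i\}.$$

Outside $U_\theta$, the active coefficients use at most $s-1$ coordinates of $\sigma'$. They are therefore independent uniform signs, exactly as in the reference model. The whole next population law consequently has the reference distribution.

**The reward.** In every model, take

$$f_0(z,y)=\frac{(-1)^{(s-1)/2}}\kappa\sin\big(\kappa(y_2-\tfrac14)\big),\qquad \kappa=\frac\pi{2\eta^2}.$$

This function is 1-Lipschitz and bounded by $1$. Starting from $\mu_0$, the reward at time zero is a constant $v_0$.

At every later time, $J_1\le J_2\le\frac14+\eta<J_\circ$, so no pair is active. From time two onwards, $J_2=1/4$ and the reward is zero. If the first action is $\nu$, then at time one

$$J_2-\frac14=\sum_{i,j}\gamma_{ij}\int_0^1b_{ij}(u,J(u,\nu))\,du.$$

This variable is symmetric in the reference model, and also in model $\theta$ when $\nu\notin U_\theta$. Since sine is odd, $Q^\star(\nu)=v_0$ in both cases.

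In model $\theta$ under $a_\theta$, the variable equals $\eta^2\sum_i\sigma_i'$. The parity constraint gives $\sum_i\sigma_i'\equiv s\pmod4$, so the reward at time one is $1/\kappa$. For small $\varepsilon$,

$$V^\star(\mu_0)\ge v_0+\frac{2\beta}\pi\varepsilon^{2/3}>v_0+2\varepsilon.$$

Lemma 20 now gives $n^\star(\varepsilon)\ge B^s/3-1\ge\varepsilon^{-c\log M}$. This proves (i).

For (ii), use the same construction with $M=\lfloor1/\eta\rfloor$. Place the noise values at equally spaced points of $[0,1]$, including both endpoints, and interpolate the coefficients $\gamma_{ij}$ linearly. Consecutive points are at least $\eta$ apart, and their transition probabilities differ by at most $2\eta$. Thus $P_{e^0}$ is 2-Lipschitz in $e^0$. Since $\log M\asymp\log(1/\varepsilon)$, the lower bound in (ii) follows. □

## F FINITE-POPULATION INTERFACE

*Proof of Corollary 12.* We compare one Bellman step in the two systems, following the approach of Mekkaoui and Pham (2026). By Theorem 4, $V^\star$ and $Q^\star$ can be evaluated directly at empirical laws.

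Fix any control. Let $\mathcal F_t$ contain the history through the actions at time $t$, and let $R_t$ be the team reward. Given $\mathcal F_t$ and $\xi_{t+1}^0$, the next label–state pairs are independent. The average of their laws is within $\varepsilon_N^F$ of $\bar F(\nu_t^N,\xi_{t+1}^0)$. Theorem 4 and Jensen's inequality give

$$\big|\mathbb E[R_t+\beta V^\star(\mu_{t+1}^N)\mid\mathcal F_t]-Q^\star(\nu_t^N)\big|\le b:=\varepsilon_N^f+\omega(\kappa_N+\varepsilon_N^F).$$

Since $Q^\star(\nu_t^N)\le V^\star(\mu_t^N)$, telescoping yields $V_N\le V^\star(\mu_0^N)+b/(1-\beta)$.

Now use the proposed policy, with a jointly Borel version of the conditional action laws. Given the current states, the triples $Z_t^i$ are independent and their average law is $\pi_q(\mu_t^N)$. By (4) and Jensen's inequality, the conditional mean of $Q^\star(\nu_t^N)$ is at least

$$V^\star(\mu_t^N)-2\operatorname{err}(q)-3\omega(r+\ell_N)-\omega(\kappa_N).$$

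Telescoping again gives

$$V_N^q\ge V^\star(\mu_0^N)-\frac{b+2\operatorname{err}(q)+3\omega(r+\ell_N)+\omega(\kappa_N)}{1-\beta}.$$

Subtracting the two bounds completes the proof. □
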